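# On Boundary Frank-Wolfe and Fast Rates for Non-Smooth Optimization over Strongly Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abernethy and Wang proved that Boundary Frank-Wolfe minimizes a non-smooth convex function over a strongly convex set at rate $O(\log t/(L_t t))$. The quantity $L_t$ depends on the trajectory and can tend to zero. We replace it by a margin $\lambda\ge L_t$ that depends only on the instance and the accuracy $\epsilon$. For a fixed set, our algorithm uses $O(1/(\lambda\epsilon))$ subgradients, which is optimal, and it does not need to know $\lambda$. The same run uses only $\tilde O(\sqrt{\lambda/\epsilon})$ linear optimizations. The subgradients may be stochastic, they are requested only at feasible points, and the objective is never evaluated.

## 1 Fast Rates on Curved Sets via No-Regret Learning

The method of Frank and Wolfe [6] accesses its feasible set $Y\subset\mathbb R^d$ through a linear optimization oracle $\mathcal O(x)\in\arg\min_{y\in Y}\langle x,y\rangle$. Its classical analysis needs a smooth objective. By reading the method as a zero-sum game between online learners, Abernethy and Wang [2] found that curvature of the set can substitute for smoothness.

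The set $Y$ is *$\alpha$-strongly convex* if, for all $y,y'\in Y$ and $s\in[0,1]$, it contains the Euclidean ball of radius $\frac\alpha2s(1-s)\|y-y'\|^2$ around $sy+(1-s)y'$. Boundary Frank-Wolfe runs `FollowTheLeader` on such a set against subgradients of norm at most $G$. Theorem 6 of [2] bounds its error after $t$ calls to each oracle by

$$O\Big(\frac{G^2\log t}{\alpha L_t\,t}\Big),\tag{1}$$

where $L_t$ is the smallest norm of a running average of the observed subgradients. (We use the normalization of the underlying regret bound of Huang et al. [8].) This guarantee can be vacuous on benign problems. Section 6 gives a planar instance with a non-zero gradient at the optimum on which the algorithm never converges to a solution.

**Setting.** Let $Y$ be compact and $\alpha$-strongly convex, with diameter at most $D$. Such a set has diameter at most $2/\alpha$, so we take $D\le2/\alpha$. We place the origin at the center of a known ball $B(0,r)\subseteq Y$ and write $\kappa:=D/r$. Two linear optimizations in opposite directions always produce such a ball, with $r\ge\alpha^3\operatorname{diam}(Y)^4/128$ [14, Lemma 2.3].

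The convex function $f$ need only be defined on $Y$. A query at $y\in Y$ returns a possibly random vector $g$ with $\|g\|\le G$. Its mean $\bar g$, conditional on the past, satisfies $f(y')\ge f(y)+\langle\bar g,y'-y\rangle$ for all $y'\in Y$. We fix a minimizer $y^*$ and write $e(y):=f(y)-f(y^*)$.

For $0<\epsilon<GD$, the *margin* $\lambda$ is the largest number in $(0,G]$ such that

$$e(y)+\epsilon\ \ge\ \lambda\cdot\operatorname{dist}(y,\partial Y)\qquad\text{for all }y\in Y.\tag{2}$$

Every instance has $\lambda\ge\epsilon/D$. If $x$ is a subgradient at $y^*$ with $\|x\|\le G$, and $y^*$ minimizes $\langle x,\cdot\rangle$ over $Y$, then $\lambda\ge\|x\|$ for every $\epsilon$. We show in Section 6 that $\lambda\ge L_t$ when $\epsilon$ is the bound (1).

**Theorem 1.** *Let $0<\epsilon<GD$ and $0<p\le1/2$. Algorithm 2 is given $\alpha,r,D,G,\epsilon,p$, but not $\lambda$. It requests subgradients only at points of $Y$ and uses no function values. With probability at least $1-p$, it returns $\hat y\in Y$ with $e(\hat y)\le\epsilon$ after*

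$$O\Big(\frac{\kappa\,G^2}{\alpha\lambda\epsilon}\log\frac1p\Big)\ \text{ subgradient calls and }\ O\Big(\kappa\sqrt{\frac{\lambda}{\alpha\epsilon}}\,\log\frac{2G}{\lambda}\Big)\ \text{ linear optimizations.}$$

*The hidden constants are absolute. With exact subgradients one may take $p=1/2$, and the conclusion holds with certainty.*

The second count is always $O(\kappa\sqrt{G/(\alpha\epsilon)})$. On a fixed set, the accuracy that (1) certifies with $t$ calls to each oracle is therefore reached with $O(t/\log t)$ subgradients and $O(\sqrt{t/\log t})$ linear optimizations.

For bounded $\kappa$, the first count is optimal and the second is optimal up to its logarithm, in the following sense.

**Theorem 2.** *Let $\alpha,G,\epsilon>0$. In (a) and (c) the dimension is sufficiently large.*

*(a) Let $Y=B(0,1/\alpha)$ and $\alpha\epsilon\le\ell\le G/2$. A deterministic method with error at most $\epsilon$ on all instances of margin at least $\ell$ needs $G^2/(16\alpha\ell\epsilon)-1$ exact subgradient calls, even if it also sees function values. If its subgradient queries and its output are confined to the span of the answers of $\mathcal O$ received so far, it needs that many linear optimizations too.*

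*(b) Let $Y=B(0,1/\alpha)\subset\mathbb R^2$ and $12\alpha\epsilon\le\ell\le G/2$. With stochastic subgradients, any method that succeeds with probability $1-p$ on all instances of margin at least $\ell$ needs $\frac{G^2}{48\alpha\ell\epsilon}\log\frac1{4p}$ subgradient calls.*

*(c) Let $D=2/\alpha$, $\kappa=16$ and $\epsilon/D<\ell\le G$. A deterministic method whose output is always feasible needs $\Omega(\sqrt{\ell/(\alpha\epsilon)})-1$ linear optimizations on some instance of margin between $\ell$ and $32\ell$, even if it knows $f$.*

We do not claim that the dependence on $\kappa$, which is absent from (1), is necessary. Unlike Boundary Frank-Wolfe, our algorithm must be told $\alpha$ and $G$. Its constants are large and have not been optimized.

### 1.1 Earlier Work

For non-smooth objectives on general convex sets, Thekumparampil et al. [15] and Asgari and Neely [3] use $O(\epsilon^{-2})$ calls to each oracle, and they query $f$ outside $Y$. On strongly convex sets, the online algorithm of Mhammedi [12] gives $\tilde O(\epsilon^{-2})$ calls with feasible queries.

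Faster rates are known with other access to the set. Tsuchiya and Ito [16] obtain logarithmic regret for stochastic losses with a non-zero gradient at the optimum, using projection-based universal learners. Liu and Grimmer [11] obtain $O(1/\epsilon)$ rates for strongly convex problems from gauge and normal vector oracles.

The closest results on the number of linear optimizations are those of Grimmer and Liu [7], for isotropic quadratics, and Pokutta [14], for smooth strongly convex objectives. Both prove the optimal rate $T^{-4}$. In particular they approximate a given point of $Y$ to distance $\epsilon$ in $O(\epsilon^{-1/2})$ calls. We therefore do not claim the exponent $1/2$ by itself, or the idea of accelerating on the dual side. What Theorem 1 adds is the optimal margin-adaptive subgradient count for non-smooth objectives, obtained from noisy feasible queries and in the same run as the small number of linear optimizations.

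We borrow several tools:

- splitting the variable into two copies joined by a multiplier, as in [3];
- optimistic play and squared-gauge regularization in Frank-Wolfe games [1];
- taking many subgradient steps per expensive operation, as in sliding methods [10];
- querying at a running average [4];
- shrinking the set to leave room for nearby queries [5];
- restarting in smaller balls [9].

We combine them into a game with two useful outcomes. Either it improves the current point, or it shows that all good points lie closer to the boundary than was previously known. By curvature, the second outcome shrinks the search region.

## 2 A Primer on Gauges and Depth

Let $\gamma(y):=\inf\{s>0:y\in sY\}$ be the gauge of $Y$. We call $\delta(y):=1-\gamma(y)$ the *depth* of $y$. The depth is concave and $1/r$-Lipschitz on $\mathbb R^d$, and it is non-negative exactly on $Y$. Writing $y=\gamma(y)v$ with $v\in\partial Y$ shows that

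$$r\,\delta(y)\le\operatorname{dist}(y,\partial Y)\le D\,\delta(y)\qquad(y\in Y).\tag{3}$$

Put $\sigma(x):=-\langle x,\mathcal O(x)\rangle\ge0$, so that $\langle x,y\rangle\ge-\gamma(y)\sigma(x)$ for all $x,y$. If $v$ minimizes $\langle x,\cdot\rangle$ over $Y$, then letting $s\to0$ in the definition of strong convexity gives

$$\langle x,y-v\rangle\ge\tfrac\alpha2\|x\|\,\|y-v\|^2\qquad(y\in Y).\tag{4}$$

The first lemma follows from [11, Corollary 13]. We include a short proof.

**Lemma 1.** *The function $\gamma^2/2$ is $\frac{\alpha}{3D}$-strongly convex.*

*Proof.* Write $y=sv$ and $y'=s'v'$ with $s,s'\ge0$ and $v,v'\in\partial Y$. Let $\nu$ be an outward normal at $v$ with $\langle\nu,v\rangle=1$, so that $\|\nu\|\ge1/D$. By (4),

$$\tfrac12s'^2-\tfrac12s^2-\langle s\nu,y'-y\rangle=\tfrac12(s'-s)^2+ss'(1-\langle\nu,v'\rangle)\ge\tfrac12W,$$

where $W:=(s'-s)^2+\frac\alpha Dss'\|v'-v\|^2$. Also $\|y'-y\|\le D|s'-s|+\sqrt{ss'}\,\|v'-v\|$. Cauchy-Schwarz gives $\|y'-y\|^2\le(D^2+D/\alpha)W\le3DW/\alpha$. Thus $\gamma^2/2$ has the required quadratic minorant at every point. $\square$

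Call a pair $(\Delta,h)$ of positive numbers *valid* if every $y\in Y$ with $e(y)\le\Delta$ has $\delta(y)\le h$. Decreasing $\Delta$ preserves validity.

**Lemma 2.** *If $(\Delta,h)$ is valid, then:*

*(i) the set $\{y\in Y:e(y)\le\Delta\}$ has diameter at most $\sqrt{8Dh/\alpha}$;*

*(ii) $\delta(y)\le h\,(1+e(y)/\Delta)$ for all $y\in Y$;*

*(iii) $h\ge\min\{1,\Delta/(GD)\}$.*

*Proof.* (i) The midpoint of two points $y,y'$ of the set belongs to the set. Its distance to $\partial Y$ is at least $\alpha\|y-y'\|^2/8$ by strong convexity, and at most $Dh$ by (3).

(ii) This is clear if $e(y)\le\Delta$. Otherwise let $s=\Delta/e(y)$. The point $y^*+s(y-y^*)$ has error at most $\Delta$ and depth at least $s\delta(y)$, so $s\delta(y)\le h$.

(iii) For $s=\min\{1,\Delta/(GD)\}$, the point $(1-s)y^*$ has error at most $\Delta$ and depth at least $s$. $\square$

## 3 A Game with Three Players

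Consider the payoff

$$f(z)+\langle x,y-z\rangle+\tfrac\mu2\gamma(y)^2.$$

The $z$-player minimizes it using subgradients, and the $y$-player minimizes it using $\mathcal O$. The $x$-player maximizes it, which pushes the other two to agree on average. The $y$-player is confined to a shrunken set $(1-\theta)Y$, so approximate agreement keeps the $z$-player's running average inside $Y$. That average is the only place where we query $f$.

One game takes a point $\hat y\in Y$, an error bound $\Delta>0$, a depth bound $h\in(0,1]$ and a failure probability $\zeta\le1/2$. Its parameters are

$$\theta=\frac h{32},\qquad\mu=\frac{\Delta}{32h},\qquad\rho=\sqrt{\frac{8Dh}\alpha},\qquad b=\frac{\theta r}4,\qquad\beta=\frac{36\Delta}{b^2},\qquad\eta=\frac{16\rho^2}\Delta,$$

$$T=\Big\lceil\frac{42\rho}b\Big\rceil,\qquad n=\frac{8192\,G^2\rho^2}{\Delta^2}\log\frac2\zeta.$$

Here $\rho$ is the search radius, $b$ is the permitted disagreement, and $\beta,\eta$ are step sizes. Round $t$ has weight $m_t=(2t-1)/T^2$. We write $S_t=\sum_{s\le t}m_s=t^2/T^2$, and note that $m_t\le2/T$ and $m_t^2\le4S_t/T^2$.

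**Algorithm 1** `Game`$(\hat y,\Delta,h,\zeta)$

1. Set $z'\leftarrow\hat y$, $c\leftarrow\hat y$, $A\leftarrow1$, $Q\leftarrow0$, $x_0\leftarrow0$, $X_0\leftarrow0$.
2. **for** $t=1,\dots,T$ **do**
3. $\quad\tilde X\leftarrow X_{t-1}+m_tx_{t-1}$ and $y_t\leftarrow\min\{1-\theta,\ \sigma(\tilde X)/(\mu S_t)\}\,\mathcal O(\tilde X)$
4. $\quad$**repeat** $\lceil nm_t\rceil$ times, with $w=m_t/\lceil nm_t\rceil$:
5. $\qquad z\leftarrow\arg\min_{z\in B(\hat y,\rho)}\ \frac{w}{2\beta m_t}\|x_{t-1}+\beta m_t(y_t-z)\|^2+\frac1{2\eta}\|z-z'\|^2$
6. $\qquad c\leftarrow(Ac+wz)/(A+w)$, $\ A\leftarrow A+w$, $\ Q\leftarrow Q+w(y_t-z)$
7. $\qquad$**if** $\|Q\|>b$ **then return** `Fail`
8. $\qquad$query a subgradient $g$ at $c$ and set $z'\leftarrow z-\eta wg$
9. $\quad x_t\leftarrow\beta Q$ and $X_t\leftarrow X_{t-1}+m_tx_t$
10. **if** $\theta\,\sigma(X_T)>\Delta/5$ **then return** `Fail`, **else return** $c$

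Line 5 minimizes an isotropic quadratic over a Euclidean ball, so it has a closed form. A game uses at most $T+1$ linear optimizations and $n+T$ subgradients.

**Lemma 3.** *If $\delta(\hat y)\ge h/64$, then every query in line 8 lies in $Y$, and a returned point has depth at least $h/64$.*

*Proof.* After line 6, the point $\bar y:=c+Q/A$ is the weighted average of $\hat y$, with weight 1, and of the plays $y_t$, with total weight $A-1$. We have $\delta(\hat y)\ge\theta/2$ and $\delta(y_t)\ge\theta$, so $\delta(\bar y)\ge\theta/2$. If line 7 is passed, then $\delta(c)\ge\delta(\bar y)-b/r\ge\theta/4$. At the end $A=2$, so $\delta(\bar y)\ge3\theta/4$ and $\delta(c)\ge\theta/2=h/64$. $\square$

For the analysis we let every game run to its end. Extend $f$ to $\mathbb R^d$ by $y\mapsto\min_{y'\in Y}\{f(y')+G\|y-y'\|\}$. The extension is convex and $G$-Lipschitz, agrees with $f$ on $Y$, and satisfies $e\ge0$. Each oracle mean $\bar g$ is a subgradient of the extension, because $\|\bar g\|\le G$. If line 7 fires, we continue the game hypothetically, skipping that line and answering all further queries with exact subgradients of the extension. Lemma 2(ii) now holds on all of $\mathbb R^d$, since $\delta<0$ outside $Y$.

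Let $c_t$ and $Q_t$ be the values at the end of round $t$, and let $\bar z_t$ be the mean of the points $z$ of that round. We index inner steps by $i$ and define

$$V_t:=\frac1{2\beta}\sum_{s\le t}\|x_s-x_{s-1}\|^2,\qquad M_t(u):=\sum_{i\text{ in rounds }1,\dots,t}w_i\langle\bar g_i-g_i,z_i-u\rangle.$$

We now take the three strategies in turn.

(`GradientAscent`) The $x$-player moves last and plays $x_t=x_{t-1}+\beta m_t(y_t-\bar z_t)$. Expanding the squares gives

$$\sum_{s\le t}m_s\langle x_s,y_s-\bar z_s\rangle=\frac\beta2\|Q_t\|^2+V_t.\tag{5}$$

(`OptimisticFollowTheLeader`) The $y$-player predicts that $x_{t-1}$ will be repeated. Her prediction errors cost at most the term $V_t$ gained in (5).

**Lemma 4.** *For every $t\le T$,*

$$\sum_{s\le t}m_s\langle x_s,y_s\rangle\le-(1-\theta)\sigma(X_t)+\mu\sum_{s\le t}m_s\delta(y_s)+V_t.$$

*Proof.* Let $\psi=\mu\gamma^2/2$ and $\Phi_t(y)=\langle X_t,y\rangle+S_t\psi(y)$, with $\Phi_0=0$. All minima in this proof are over $(1-\theta)Y$. By Lemma 1, $\psi$ is $1/L$-strongly convex for $L=12\rho^2/\Delta$. Since $4L\beta=1728\rho^2/b^2\le T^2$, we have $Lm_t^2/S_t\le1/\beta$.

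Among points of gauge $a$, the function $\langle\tilde X,\cdot\rangle+S_t\psi$ is at least $-a\sigma(\tilde X)+\mu S_ta^2/2$. Minimizing over $a\in[0,1-\theta]$ shows that its minimizer is the point $y_t$ of line 3. As $X_t-\tilde X=m_t(x_t-x_{t-1})$, every $y\in(1-\theta)Y$ satisfies

$$\begin{aligned}\Phi_t(y)&\ge\Phi_t(y_t)+m_t\langle x_t-x_{t-1},y-y_t\rangle+\tfrac{S_t}{2L}\|y-y_t\|^2\\ \text{(complete the square)}\quad&\ge\Phi_t(y_t)-\tfrac1{2\beta}\|x_t-x_{t-1}\|^2\\ \text{(def. of }\Phi_t)\quad&\ge\min\Phi_{t-1}+m_t\big(\langle x_t,y_t\rangle+\psi(y_t)\big)-\tfrac1{2\beta}\|x_t-x_{t-1}\|^2.\end{aligned}$$

Telescoping gives $\sum_{s\le t}m_s(\langle x_s,y_s\rangle+\psi(y_s))\le\min\Phi_t+V_t$. The point $(1-\theta)\mathcal O(X_t)$ shows that $\min\Phi_t\le-(1-\theta)\sigma(X_t)+\mu S_t/2$. Finally, $\mu/2-\psi(y_s)\le\mu\delta(y_s)$. $\square$

(`ProximalDescent`) The $z$-player takes many small steps in each round. In line 5 she anticipates the $x$-player's reply to her move.

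**Lemma 5.** *For every $t\le T$ and $u\in B(\hat y,\rho)$,*

$$(1+S_t)\,e(c_t)\le e(\hat y)+S_t\,e(u)+\sum_{s\le t}m_s\langle x_s,\bar z_s-u\rangle+\frac\Delta{16}+M_t(u).$$

*Proof.* Consider inner step $i$, in round $s$, and let it change $(A,c)$ to $(A^+,c^+)$. Apply the subgradient inequality at $c^+$ to $c$ and to $u$, with weights $A$ and $w_i$. Since $A^+c^+=Ac+w_iz_i$, this gives

$$A^+f(c^+)-Af(c)-w_if(u)\le w_i\langle\bar g_i,z_i-u\rangle.\tag{6}$$

Put $\xi_i=x_{s-1}+\beta m_s(y_s-z_i)$, and let $z_i'$ be the value of $z'$ used in line 5. The optimality condition there is $\langle z_i-z'_i-\eta w_i\xi_i,u-z_i\rangle\ge0$. Together with line 8, it yields

$$\begin{aligned}\|z_i-u\|^2&\le\|z'_i-u\|^2+2\eta w_i\langle\xi_i,z_i-u\rangle,\\ \|z'_{i+1}-u\|^2&\le\|z_i-u\|^2-2\eta w_i\langle g_i,z_i-u\rangle+\eta^2w_i^2G^2.\end{aligned}$$

The weights satisfy $w_i\le1/n$ and $\sum_iw_i\le1$. Summing over the first $t$ rounds,

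$$\sum_iw_i\langle g_i,z_i-u\rangle\le\sum_iw_i\langle\xi_i,z_i-u\rangle+\frac{\rho^2}{2\eta}+\frac{\eta G^2}{2n}.\tag{7}$$

Each of the last two terms is at most $\Delta/32$. Within round $s$ we have $\xi_i=x_s-\beta m_s(z_i-\bar z_s)$. Summing over that round therefore gives

$$\sum_iw_i\langle\xi_i,z_i-u\rangle=m_s\langle x_s,\bar z_s-u\rangle-\beta m_s\sum_iw_i\|z_i-\bar z_s\|^2\le m_s\langle x_s,\bar z_s-u\rangle.$$

Insert this in (7) and combine with the sum of (6). $\square$

## 4 Proof of Theorem 1

We first show that both outcomes of a game are informative.

**Lemma 6.** *Suppose that $(\Delta,h)$ is valid, $e(\hat y)\le\Delta$ and $\delta(\hat y)\ge h/64$. The following two statements hold with probability at least $1-\zeta$, and with certainty for exact subgradients.*

*(i) If the game returns a point $c$, then $e(c)\le\frac34\Delta$.*

*(ii) If the game returns `Fail`, then $(\Delta,h/2)$ is valid.*

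*Proof.* Let $u^\circ$ maximize $\delta$ over $\{y\in Y:e(y)\le\Delta\}$. By Lemma 2(i), both $y^*$ and $u^\circ$ lie in $B(\hat y,\rho)$. For either choice of $u$, the terms of $M_t(u)$ are martingale differences bounded by $4w_iG\rho$, and $\sum_iw_i^2\le1/n$. The maximal Azuma-Hoeffding inequality gives

$$\Pr\Big[\max_tM_t(u)>\frac\Delta{16}\Big]\le\exp\Big(-\frac{n\Delta^2}{8192\,G^2\rho^2}\Big)=\frac\zeta2.$$

Assume from now on that neither of these two events occurs. For exact subgradients this is automatic, since $M_t=0$.

Subtract (5) from Lemma 4 and use $-\langle X_t,u\rangle\le\gamma(u)\sigma(X_t)$. The terms $V_t$ cancel, leaving

$$\sum_{s\le t}m_s\langle x_s,\bar z_s-u\rangle\le-(\delta(u)-\theta)\sigma(X_t)-\frac\beta2\|Q_t\|^2+\mu\sum_{s\le t}m_s\delta(y_s).\tag{8}$$

The last term is the bias caused by the regularizer. It is small because deep points have large error. With $A_t=1+S_t\le2$,

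$$\begin{aligned}\mu\sum_{s\le t}m_s\delta(y_s)&\le\mu A_t\,\delta(c_t+Q_t/A_t)&&\text{(concavity, }\delta(\hat y)\ge0)\\&\le\mu A_t\,\delta(c_t)+\frac\mu r\|Q_t\|&&\text{(Lipschitz)}\\&\le\frac{A_t}{32}\big(\Delta+e(c_t)\big)+\frac\beta4\|Q_t\|^2+\frac{\mu^2}{\beta r^2}&&\text{(Lemma 2(ii), Young).}\end{aligned}$$

Our parameters satisfy $\mu^2/(\beta r^2)\le\Delta/16$. Substituting into (8) and then into Lemma 5, we obtain for all $t\le T$ and $u\in\{y^*,u^\circ\}$

$$\frac{31}{32}A_t\,e(c_t)+\frac\beta4\|Q_t\|^2+(\delta(u)-\theta)\,\sigma(X_t)\ \le\ \frac54\Delta+e(u).\tag{9}$$

(i) Take $u=y^*$ and $t=T$. The test in line 10 was passed, so $\frac{31}{16}e(c_T)\le\frac54\Delta+\frac15\Delta$. Hence $e(c_T)\le\frac{116}{155}\Delta<\frac34\Delta$.

(ii) Suppose that $(\Delta,h/2)$ is not valid. We show that the game cannot fail. In this case $\delta(u^\circ)-\theta\ge15\theta$. For $u=u^\circ$, all three terms on the left of (9) are non-negative and the right side is at most $\frac94\Delta$. Therefore

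$$\theta\,\sigma(X_T)\le\tfrac3{20}\Delta\qquad\text{and}\qquad\|Q_t\|\le3\sqrt{\Delta/\beta}=b/2\quad\text{for all }t.$$

The first bound rules out failure in line 10. For line 7, suppose a fraction $a$ of the inner steps of round $t$ has been taken. Summing over those steps,

$$Q=(1-a)Q_{t-1}+aQ_t+\sum_iw_i(\bar z_t-z_i).$$

The last sum has norm at most $2\rho m_t\le4\rho/T\le b/2$. Thus $\|Q\|\le b$ throughout. $\square$

The full algorithm lowers $\Delta$ after a success and lowers $h$ after a failure.

**Algorithm 2** Depth-adaptive Frank-Wolfe

1. Set $\hat y\leftarrow0$, $h\leftarrow1$, $K\leftarrow\lceil\log_{4/3}(GD/\epsilon)\rceil$.
2. **for** $k=K,K-1,\dots,1$ **do**
3. $\quad\Delta_k\leftarrow\epsilon(4/3)^k$ and $j\leftarrow0$
4. $\quad$**while** `Game`$(\hat y,\Delta_k,h,p\,2^{-k-j-1})$ returns `Fail` **do** $h\leftarrow h/2$, $j\leftarrow j+1$
5. $\quad\hat y\leftarrow$ the point returned by the last game
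6. **Output:** $\hat y$

*Proof of Theorem 1.* **Feasibility.** The inequality $\delta(\hat y)\ge h/64$ holds initially. It survives halving $h$, and it survives line 5 by Lemma 3. So all queries lie in $Y$, whatever the noise.

**Accuracy.** Initially $e(0)\le GD\le\Delta_K$, and $(\Delta_K,1)$ is valid. As long as the conclusions of Lemma 6 hold, its hypotheses pass from each game to the next. The conditional failure probabilities sum to at most $\sum_{k\ge1,j\ge0}p\,2^{-k-j-1}=p$. We work on the event that these conclusions hold in every game. Then each phase ends, by Lemma 2(iii), and the output has error at most $\frac34\Delta_1=\epsilon$.

**Linear optimizations.** Consider a game in phase $k$. Since $\Delta_k\le\frac43GD$, Lemma 2(iii) gives

$$\frac\epsilon{Dh}\le G\,(3/4)^{k-1}\le G.$$

The pair $(\epsilon,h)$ is also valid. By Lemma 2(ii) and (3), inequality (2) holds with $\epsilon/(Dh)$ in place of $\lambda$. Maximality of $\lambda$ then gives $\epsilon/(Dh)\le\lambda$. Since $\rho/b=128\kappa\sqrt{8/(\alpha Dh)}\ge1$, we get

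$$T+1=O\Big(\frac\kappa{\sqrt{\alpha Dh}}\Big)=O\Bigg(\kappa\sqrt{\frac{\min\{\lambda,\ G(3/4)^{k-1}\}}{\alpha\epsilon}}\Bigg).$$

Within a phase, $h^{-1/2}$ grows geometrically, so the same bound holds for the whole phase. The minimum equals $\lambda$ in $O(\log(2G/\lambda))$ phases and decays geometrically over the others. Summing gives the stated count.

**Subgradients.** The current point is both good and fairly deep, and this bounds $h$ from above without any knowledge of $\lambda$. At the start of phase $k$, (2) and (3) give

$$\frac{\lambda rh}{64}\le\lambda\operatorname{dist}(\hat y,\partial Y)\le\Delta_k+\epsilon\le2\Delta_k.$$

In game $j$ of that phase we therefore have $\rho^2=8Dh/\alpha\le2^{10-j}\kappa\Delta_k/(\alpha\lambda)$. The values of $n$ over all games add up to

$$O\Big(\frac{\kappa G^2}{\alpha\lambda\epsilon}\Big)\sum_{k\ge1}\sum_{j\ge0}(3/4)^k\,2^{-j}\Big(k+j+\log\frac1p\Big)=O\Big(\frac{\kappa G^2}{\alpha\lambda\epsilon}\log\frac1p\Big).$$

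The values of $T$ add up to $O(\kappa\sqrt{G/(\alpha\epsilon)})$. This is absorbed in the bound above, because $G/(\alpha\epsilon)\ge1/2$ and $\lambda\le G$. $\square$

## 5 Proof of Theorem 2

*Proof of (a).* We adapt the resisting oracle of Nemirovski and Yudin [13]. Let $R=1/\alpha$, and suppose the method makes $N-1$ queries $a_1,\dots,a_{N-1}$ and outputs $a_N\in Y$. For orthonormal $u_0,\dots,u_N$, let

$$f(y)=\ell\langle u_0,y\rangle+\frac G2\max_{1\le i\le N}\langle u_i,y\rangle.$$

This function is $G$-Lipschitz. Moving along $-u_0$ lowers it at rate $\ell$, so its margin is at least $\ell$.

Fix $u_0$. On seeing $a_i$, choose $u_i$ orthogonal to $u_0,\dots,u_{i-1}$ and to $a_1,\dots,a_i$. Then $\langle u_j,a_i\rangle=0$ for all $j\ge i$. So the value at $a_i$, and the subgradient given by the smallest maximizing index, depend only on $u_0,\dots,u_i$. The answers are thus consistent with the final $f$, and $f(a_N)\ge-\ell R$.

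Let $s=\min\{R,\ GR/(4\ell\sqrt N)\}$. The feasible point $-\sqrt{R^2-s^2}\,u_0-\frac s{\sqrt N}\sum_{i\ge1}u_i$ has value at most

$$-\ell R+\frac{\ell s^2}R-\frac{Gs}{2\sqrt N}\le-\ell R-\frac{Gs}{4\sqrt N}.$$

An error of at most $\epsilon$ therefore forces $N\ge\min\{\frac{G^2R^2}{16\epsilon^2},\frac{G^2R}{16\ell\epsilon}\}=\frac{G^2}{16\alpha\ell\epsilon}$.

For a method confined to the span, let $N-1$ count linear optimizations instead. After $i-1$ of them, choose $u_i$ orthogonal to their answers and to $u_0,\dots,u_{i-1}$. Until the next linear optimization, every query is orthogonal to $u_i,\dots,u_N$, and the same argument applies. $\square$

*Proof of (b).* Let $R=1/\alpha$ and $a=\sqrt{3\alpha\ell\epsilon}\le\ell/2$. Consider $f_\pm(y)=\ell y_1\pm ay_2$, both of margin at least $\ell$. The oracle returns $(\ell,\chi G/2)$, where $\chi\in\{-1,1\}$ is drawn independently with mean $\pm\nu$ and $\nu=2a/G\le1/2$.

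A point of $Y$ with $\pm y_2\ge0$ has error at least $R(\sqrt{\ell^2+a^2}-\ell)>Ra^2/(3\ell)=\epsilon$ for $f_\pm$. So a successful output identifies the sign. The KL divergence between the two laws of $\chi$ is $\nu\log\frac{1+\nu}{1-\nu}\le4\nu^2$.

By the Bretagnolle-Huber inequality (see [17]), the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. With $N$ samples this gives $2p\ge\frac12e^{-4N\nu^2}$, which rearranges to the claim. $\square$

*Proof of (c).* We use the weighted sets and the zero-chain argument of Grimmer and Liu [7]. To keep $\kappa$ bounded, we add a known body with a corner. Pokutta [14] fixes the geometry of these sets by a different enlargement.

Suppose the method makes at most $T\ge1$ linear optimizations, and pad the run to exactly $T$. For a positive vector $w\in\mathbb R^{2T}$, let

$$P_w=\Big\{y:\|y\|^2+2\sum_iw_i|y_i|\le1\Big\}.$$

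This is the intersection of the balls of radius $\sqrt{1+\|w\|^2}$ centered at $(\pm w_1,\dots,\pm w_{2T})$. By the KKT conditions, the minimizer of $\langle x,\cdot\rangle$ over $P_w$ for $x\ne0$ has coordinates $-\operatorname{sign}(x_i)(\tau|x_i|-w_i)_+$. Here $\tau>0$ is the unique solution of

$$\sum_i(\tau^2x_i^2-w_i^2)_+=1.\tag{10}$$

At the $j$-th query $x$, assign the weight $\sqrt{T+j}$ to an unassigned coordinate $i$ with largest $|x_i|$. Every coordinate $l$ that is still unassigned will later receive $w_l^2\ge w_i^2+1$. By (10),

$$\tau^2x_l^2\le\tau^2x_i^2\le w_i^2+1\le w_l^2.$$

So these coordinates contribute nothing, and the answer is determined by the weights assigned so far. The query $x=0$ is answered by $0$.

At the end, a set $H$ of $T$ coordinates is unassigned. Giving all of them weight $\sqrt{2T+1}$ defines a set $P^+$, and giving all of them weight $8\sqrt T$ defines a set $P^-$. Both are consistent with the answers, and in both cases $1+\|w\|^2\le81T^2$.

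Let $q=\mathbf 1/\sqrt{2T}$. Let $\mathcal N$ be the set of unit vectors $v$ with $\langle v,q\rangle\ge1/\sqrt2$, and put

$$Z=\bigcap_{v\in\mathcal N}B(-9Tv,\,9T),\qquad Y^\pm=P^\pm+Z.$$

The set $Z$ contains $0$ and satisfies $\langle v,z\rangle\le0$ for $v\in\mathcal N$ and $z\in Z$. The point $-9Tq/\sqrt2$ is within $9T/\sqrt2$ of every center. Hence $Z$, and so also $Y^\pm$, contains the ball of radius $9T/4$ around that point.

Strong convexity is preserved by intersections, and the radii $1/\alpha$ add under Minkowski sums [11, Lemmas 9 and 10]. So $Y^\pm$ are $\frac1{18T}$-strongly convex. A linear minimizer over $Y^\pm$ is the sum of the minimizers over the two summands, so the method cannot distinguish $Y^+$ from $Y^-$.

Choose $\nu>0$ with $a:=\nu\mathbf 1\in\partial P^+$, and let $f(y)=\ell\|y-a\|$. The number $\nu$ does not depend on the order of the weights, so $f$ can be announced in advance. From $2T\nu^2+2\nu\sum_iw_i=1$ and $w_i\le\sqrt{3T}$, we get $\nu\ge T^{-3/2}/8$.

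The output $\hat y$ must be feasible for $Y^-$. The vector $v=\mathbf 1_H/\sqrt T$ lies in $\mathcal N$, so

$$\langle v,\hat y\rangle\le\max_{y\in P^-}\langle v,y\rangle\le\frac1{16T},\qquad\text{while}\qquad\langle v,a\rangle\ge\frac1{8T}.$$

On $Y^+$ the minimum of $f$ is $0$, so the error there is at least $\ell/(16T)$. Now rescale the sets and $a$ by $1/(18\alpha T)$ and move the center of the inner ball to the origin. This gives an $\alpha$-strongly convex instance with $r=1/(8\alpha)$ and error at least $\ell/(288\alpha T^2)$, which implies the claimed bound on $T$.

It remains to check the margin. The outward normal $(\nu+w_i)_i$ of $P^+$ at $a$ has entries within a factor $\sqrt2$ of one another, so its direction lies in $\mathcal N$. Thus $a\in\partial Y^+$, which gives $\lambda\ge\ell$. Evaluating (2) at the center of the inner ball gives $\lambda\le(\ell D+\epsilon)/r\le32\ell$. $\square$

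## 6 Recovering the Boundary Frank-Wolfe Guarantee

Boundary Frank-Wolfe plays $y_s=\mathcal O(x_1+\dots+x_{s-1})$, observes an exact subgradient $x_s$ at $y_s$, and outputs the average of its plays. The proof of (1) in [2] works by bounding the average regret of these plays. Any such bound is also a bound on the margin.

**Proposition 1.** *Let $x_s$ be a subgradient at $y_s\in Y$ with $\|x_s\|\le G$, and let $\bar x=\frac1t\sum_{s\le t}x_s$. If $\frac1t\sum_s\langle x_s,y_s\rangle-\min_{y\in Y}\langle\bar x,y\rangle\le\epsilon$, then the margin at accuracy $\epsilon$ satisfies $\lambda\ge\|\bar x\|\ge L_t$.*

*Proof.* For every $y\in Y$,

$$\begin{aligned}f(y)&\ge\frac1t\sum_s\big(f(y_s)+\langle x_s,y-y_s\rangle\big)\\ \text{(regret bound)}\quad&\ge f(y^*)-\epsilon+\langle\bar x,y\rangle-\min_{y'\in Y}\langle\bar x,y'\rangle\\&\ge f(y^*)-\epsilon+\|\bar x\|\operatorname{dist}(y,\partial Y).\qquad\square\end{aligned}$$

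Take $\epsilon$ equal to the bound (1), assuming that it is below the trivial bound $GD$. Then $G/(\alpha\epsilon)\le G^2/(\alpha\lambda\epsilon)=O(t/\log t)$. Theorem 1 reaches this accuracy with $O(\kappa\,t/\log t)$ subgradients and $O(\kappa\sqrt{t/\log t})$ linear optimizations, as stated in Section 1.

The ratio $\lambda/L_t$ can be unbounded. On the unit disc, with coordinates $(a,a')$, let

$$f(a,a')=\max\big\{a,\ -a/\sqrt2,\ (a'+2)/4\big\}.$$

The minimum is $1/4$, attained at $(0,-1)$. Since $e(a,a')\ge(a'+1)/4$, the margin is at least $1/4$ for every $\epsilon$.

Start Boundary Frank-Wolfe at $(1,0)$. The gradients at $(1,0)$ and $(-1,0)$ are $(1,0)$ and $(-1/\sqrt2,0)$. Every non-empty sum of these is horizontal, and it is non-zero because $\sqrt2$ is irrational. So the algorithm plays only $(\pm1,0)$, and its output has error at least $1/4$ at every horizon. On the same instance, Algorithm 2 reaches error $\epsilon$ with $O(1/\epsilon)$ subgradients and $O(1/\sqrt\epsilon)$ linear optimizations.
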